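# Static distances for dynamic cascades: sharp bounds in undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early detection of cascades would be a classical location problem if random infection times could be replaced by fixed distances. Zhou et al. proposed such a replacement, the quickest path under mean edge delays, but it can be wrong by a factor of order $n/\log n$ on $n$ nodes. We ask what is lost if one uses instead the *mean distance*, the expected detection time between two nodes. We answer this for all undirected networks with independent geometric edge delays. We first prove that, among any $m$ nodes, a snapshot of the delays has an exceptional set of expected size at most $\varepsilon m$ outside which every detection time lies between $\Omega(\varepsilon/\log m)$ and $O(\sqrt{\log m}+\log(1/\varepsilon))$ times its mean. For small $\varepsilon$ and large $m$, each factor is optimal. We then determine the price of placing sensors by mean distances. For $1\le b\le k$, the worst-case ratio between the static optimum with $k+b-1$ sensors and the true optimum with $k$ sensors is $\Theta(k/b+\sqrt{k/b}\,\log 2b)$. If the $k$ sensors may be chosen after all delays are revealed, the ratio is $\Theta((k/b)\log 2k)$. In particular, doubling the budget reduces the price from linear to logarithmic in $k$.

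## 1. Introduction

A harmful cascade, such as an epidemic or a rumor, starts at an unknown node and follows an unpredictable trajectory. Zhou et al. [20] describe it by the dynamic susceptible-infected (DSI) model. Their detection time minimization (DTM) problem asks for $k$ sensors that minimize the expected time until one of them is infected.

To avoid simulation, their Quickest-Path-UBG algorithm gives each edge its mean delay as a length. It then replaces the expected detection time by the distance to the nearest sensor, an approximation asserted in [20, Theorem 6] whenever the quickest path is unique. The idea is attractive, because a fixed distance turns DTM into the $k$-median problem.

The replacement ignores two races. First, many paths compete to reach one node. On a complete graph this makes the quickest path wrong by a factor $\Omega(n/\log n)$, although it is unique (Example 1). One can account for this race by averaging after taking the shortest path, which gives the *mean distance* $\rho(u,v)$. Second, many sensors compete to detect one cascade. A cascade from the center of a star can reach the first of $k$ leaves $\Omega(k)$ times sooner than it reaches a prescribed leaf. No distance between pairs of nodes expresses this effect.

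The star suggests that static distances are of little use, but it is repaired by one more sensor at its center. This leads to our question. *How far is a dynamic cascade from its mean distances, and how many extra sensors make up for the difference?*

### 1.1. Related work

Leskovec et al. [15] and Zhou et al. [20] maximize the time saved by the sensors, which is submodular. This gives no multiplicative bound on the detection time itself. For that objective, in a related epidemic model, Heavey et al. [11] prove hardness and give an $O(\log n)$-approximation that exceeds the budget by a factor $O(\log^2 n)$. Medians on stochastic networks go back to Mirchandani and Odoni [17]. The $k$-median serves as a detection benchmark in [18], and it is analyzed on complete graphs with random lengths in [4]. Expected distances under random edge lengths were proposed in [6,7] as a measure that rewards multiple paths.

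The DSI model is first-passage percolation with geometric weights. Shape theorems compare its random metric with a deterministic one on lattices [8] and nilpotent Cayley graphs [3], and the complete graph is well understood [12]. On arbitrary graphs, the results we know concern one passage time at a time. Examples are the resistance bound of Lyons, Pemantle and Peres [16] and the concentration bounds of Aldous [1]. Combining the standard single-pair estimates (Proposition 1) by a union bound gives the factors $\varepsilon/m$ and $\log(m/\varepsilon)$ for $m$ nodes, and a loss of $O(k)$ for $k$ sensors. We know of no better bounds for general networks.

Several of our tools are borrowed. The potential in Theorem 1 is a form of the doubling argument for gossip (see Haeupler [10]). It is close in spirit to the use of spanners for randomly sampled graphs by Kapralov and Panigrahy [14]. Theorem 2 uses ball growing as in [2,19], and Proposition 3 is the filtering step of Charikar et al. [5].

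### 1.2. Our contributions

All upper bounds hold for every undirected DSI network, every prior and every time horizon.

- We show that among $m$ nodes, the expected number of disjoint pairs that are $K$ times closer than their mean distance is $O(m\log m/K)$ (Theorem 1).
- We show that, outside an expected $\varepsilon$ fraction of the nodes, no pair exceeds its mean distance by more than a factor $O(\sqrt{\log m}+\log(1/\varepsilon))$ (Theorem 2).
- For $1\le b\le k$, we show that any $k$ sensors can be supplemented by fewer than $b$ nodes so that every source has a *predetermined* sensor within $O(k/b+\sqrt{k/b}\log 2b)$ times its original expected detection time (Theorem 3).
- With the same budget, we show that static placement is within $O((k/b)\log 2k)$ of $k$ sensors that see all delays in advance (Theorem 4).
- We construct networks that match these bounds up to constant factors (Theorems 5 and 6).

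Section 2 gives the definitions. Section 3 compares a snapshot with the mean distance, and Section 4 treats sensor placement. Section 5 presents the worst-case networks. Section 6 contains three deferred proofs, and Section 7 concludes. Table 1 lists the notation. We write $\log$ for $\log_2$, and all implied constants are absolute.

**Table 1.** Major variables.

| Variable | Description |
|---|---|
| $ip(e)$, $c(e)$ | infection probability and delay of edge $e$ |
| $\pi$, $T$ | prior on the initiator, time horizon |
| $d_\omega$, $B_\omega(A,s)$ | distance and ball in snapshot $\omega$ |
| $\tau_\omega=d_\omega\wedge T$ | detection time |
| $\rho=\mathbb E\tau$ | mean distance |
| $D_k$, $D_k^{\rm st}$, $D_k^{\rm cl}$ | DTM, static and clairvoyant optima |

## 2. Problem formulation

### 2.1. Dynamic cascade model

Let $G=(V,E)$ be a finite undirected graph on $n$ nodes, with probabilities $ip(e)\in(0,1]$. In each step, every edge from an infected node to an uninfected node transmits independently with probability $ip(e)$. Infected nodes stay infected.

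Give each edge $e$ a *tape* of independent trials with success probability $ip(e)$, and let the delay $c(e)\ge1$ be the position of its first success. The family $\omega=(c(e))_{e\in E}$ is a *snapshot*. Let $d_\omega$ be its shortest-path distance, and put $B_\omega(A,s)=\{x:d_\omega(A,x)\le s\}$. We drop $\omega$ when only one snapshot is involved. A snapshot has one delay per undirected edge. This does not affect the law of a cascade, which never tries an edge in both directions.

A cascade from $A$ that reads successive cells of the tapes has infected set $B_\omega(A,s)$ after $s$ steps. Its Markov property states that, for integers $s,t\ge0$ and independent snapshots $\omega,\omega'$,
$$B_\omega(A,s+t)\ \text{ has the same law as }\ B_{\omega'}(B_\omega(A,s),t).\tag{1}$$

### 2.2. Static and clairvoyant placement

Fix an integer horizon $T\ge1$ and a prior $\pi$ on $V$. The detection time is $\tau_\omega(u,S)=d_\omega(u,S)\wedge T$, and the DTM objective is $D(S)=\sum_u\pi(u)\,\mathbb E\tau(u,S)$. Define
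$$\rho(u,v)=\mathbb E\tau(u,v),\qquad \rho(u,S)=\min_{v\in S}\rho(u,v).$$
Both $\tau_\omega$ and $\rho$ are metrics, with values in $[1,T]$ on distinct nodes. For $1\le k\le n$, with minima over nonempty sets of at most $k$ nodes, let
$$D_k^{\rm cl}=\mathbb E\min_S\sum_u\pi(u)\tau(u,S),\qquad D_k=\min_S D(S),\qquad D_k^{\rm st}=\min_S\sum_u\pi(u)\rho(u,S).$$
Since $\mathbb E\tau(u,S)\le\rho(u,S)$, we have $D_k^{\rm cl}\le D_k\le D_k^{\rm st}$. Our goal is to reverse these inequalities with a slightly larger budget.

## 3. Snapshot distance versus mean distance

### 3.1. Preparations

The first proposition collects standard consequences of memorylessness (cf. [1]).

**Proposition 1.** *Let $s\ge1$ and $i\ge0$ be integers.*

1. $\mathbb P(d(u,v)>is)\le\mathbb P(d(u,v)>s)^i$.
2. *For $u\ne v$ and real $t\ge0$, $\ \mathbb P(d(u,v)\le t)\le t/\rho(u,v)$.*
3. *Suppose $\mathbb P(d(x_{j-1},x_j)\le s)\ge1/2$ for $j=1,\dots,h$. For every integer $L\ge4h$, $\ \mathbb P(d(x_0,x_h)>Ls)\le e^{-L/8}$.*

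**Proof.** Part 1 follows from (1), because $u$ is infected at the start of each block of $s$ steps.

Part 2 is trivial if the probability is zero. Otherwise put $s=\lfloor t\rfloor\ge1$. Part 1 gives
$$\rho(u,v)\le s\sum_{i\ge0}\mathbb P(d(u,v)>is)\le s/\mathbb P(d(u,v)\le s).$$

For part 3, follow the largest $j$ such that $x_j$ is infected. Until it equals $h$, it increases in each block with conditional probability at least $1/2$. The probability in question is therefore at most $\mathbb P(\mathrm{Bin}(L,\frac12)\le L/4)\le e^{-L/8}$, by Hoeffding's inequality. □

The next proposition concerns two cascades that share a sequence of snapshots.

**Proposition 2.** *Let $\omega_1,\dots,\omega_L$ be independent snapshots and $t_1,\dots,t_L\ge0$ integers. Put $A_0=\{u\}$, $A_0'=\{v\}$, $A_i=B_{\omega_i}(A_{i-1},t_i)$ and $A'_i=B_{\omega_i}(A'_{i-1},t_i)$. Then*
$$\mathbb P(A_L\cap A_L'\neq\emptyset)\le\mathbb P\big(d(u,v)\le2(t_1+\dots+t_L)\big).$$

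**Proof.** See Section 6.1. □

### 3.2. The lower bound on $\tau$

Call a pair of distinct nodes *$K$-lucky* in $\omega$ if $d_\omega(u,v)\le\rho(u,v)/K$. By Proposition 1, each pair is lucky with probability at most $1/K$, which allows about $m^2/K$ lucky pairs among $m$ nodes. We show that far fewer can be disjoint.

**Theorem 1.** *Let $U$ be a set of $m\ge1$ nodes, and let $K>0$. Let $\nu_K$ be the largest number of disjoint $K$-lucky pairs in $U$. Then*
$$\mathbb E\nu_K\le\frac{32\,m\log m}{K}.$$

**Proof.** The claim is trivial if $m=1$ or $K<16$. Otherwise put $\ell=\lfloor K/16\rfloor\ge K/32$. For each snapshot $\omega$, fix a maximum matching $M(\omega)$ of lucky pairs in $U$. Say that a pair has *scale* $j$ if $2^j\le\rho(u,v)/K<2^{j+1}$. Every lucky pair has a scale $j\ge0$, because $d_\omega\ge1$. Only finitely many scales occur.

We run an auxiliary gossip process. Each $u\in U$ holds a set $Q(u)\subseteq U$, initially $\{u\}$. For $j=0,1,\dots$ in turn, up to the largest scale, we perform $\ell$ rounds of scale $j$. Round $i$, of scale $j$, draws a fresh snapshot $\omega_i$ and has length $t_i=2^{j+1}$. For every pair $\{u,v\}\in M(\omega_i)$ of scale $j$, it replaces both $Q(u)$ and $Q(v)$ by their union.

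Such a pair satisfies $d_{\omega_i}(u,v)\le t_i$. By induction, after round $i$,
$$Q(u)\subseteq B_{\omega_1}\big(\cdots B_{\omega_{i-1}}(B_{\omega_i}(\{u\},t_i),t_{i-1})\cdots,t_1\big).$$
The rounds preceding any round of scale $j$ have total length less than $\ell2^{j+2}$. Apply Proposition 2 to those rounds in reverse order, and then Proposition 1. For every fixed pair $\{u,v\}$ of scale $j$, just before a round of scale $j$,
$$\mathbb P\big(Q(u)\cap Q(v)\ne\emptyset\big)\le\frac{\ell\,2^{j+3}}{\rho(u,v)}\le\frac{8\ell}{K}\le\frac12.\tag{2}$$

Consider the potential $\Psi=\sum_{u\in U}\log|Q(u)|$. It starts at $0$, never decreases and never exceeds $m\log m$. Merging disjoint sets of sizes $x$ and $y$ increases it by $\log\frac{(x+y)^2}{xy}\ge2$.

The snapshot of a round is independent of the sets held before that round. By (2), the expected increase of $\Psi$ in a round of scale $j$ is thus at least the expected number of pairs of scale $j$ in $M(\omega)$. Summing over all rounds gives $\ell\,\mathbb E\nu_K\le m\log m$. □

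Let $K\ge1$, and let $W$ be the set of nodes covered by $M(\omega)$. No lucky pair avoids $W$, so
$$\mathbb E|W|\le\frac{64\,m\log m}{K},\qquad \tau(u,v)\ge\frac{\rho(u,v)}K\quad\text{for all }u,v\in U\setminus W.\tag{3}$$

**Example 1.** Take the complete graph with $ip=1/n$ and $T\ge n$. The quickest path between two nodes is their edge. It is unique and has length $n$. All pairs have the same mean distance $\rho$. The edges of delay $1$ are $\rho$-lucky, and in expectation $\Omega(n)$ of them touch no other such edge. Theorem 1 therefore gives $\rho=O(\log n)$, in agreement with [12].

### 3.3. The upper bound on $\tau$

A single detection time can have an exponential upper tail, so a union bound over pairs loses a factor $\log m$. After a few nodes are removed, only its square root remains.

**Theorem 2.** *Let $U$ be a set of $m\ge2$ nodes, and let $0<\varepsilon<1$. There is a set $W\subseteq U$, depending on the snapshot, that contains each node with probability at most $\varepsilon$ and satisfies*
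$$\tau(u,v)\le O\big(\sqrt{\log m}+\log(1/\varepsilon)\big)\,\rho(u,v)\quad\text{for all }u,v\in U\setminus W.$$

**Proof.** Put $R=\lceil\sqrt{\log m}\,\rceil$ and $\gamma=m^{1/R}\le2^R$. Let
$$L=8R+\big\lceil8\ln\big(4R\gamma(1+\ln m)/\varepsilon\big)\big\rceil=O\big(\sqrt{\log m}+\log(1/\varepsilon)\big).$$
For an integer $s\ge1$, let $H_s$ be the graph on $U$ that joins $x$ and $y$ when $\mathbb P(d(x,y)\le s)\ge1/2$. Let $C_{s,h}(u)$ be the set of nodes within $h$ hops of $u$ in $H_s$. These sets are deterministic and increase with $s$.

Fix $u$ and $0\le h<2R$. For $w\in\bigcup_sC_{s,h}(u)$, let $s(w)$ be the least $s$ with $w\in C_{s,h}(u)$. Rank these nodes $1,2,\dots$ by nondecreasing $s(w)$. Call $w$ *late for $(u,h)$* if $d(u,w)>L\,s(w)$. By Proposition 1, this has probability at most $e^{-L/8}$. Hence
$$Z_{u,h}=\sum_{w\text{ late for }(u,h)}\frac1{\operatorname{rank}(w)}\qquad\text{satisfies}\qquad\mathbb EZ_{u,h}\le(1+\ln m)e^{-L/8}.$$
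Each $C_{s,h}(u)$ is an initial segment of the ranking. It therefore contains at most $Z_{u,h}|C_{s,h}(u)|$ late nodes.

Put $u$ in $W$ if $Z_{u,h}\ge1/(2\gamma)$ for some $0\le h<2R$. By Markov's inequality and the choice of $L$, this has probability at most $\varepsilon$.

Now take distinct $u,v\notin W$ and put $s=\lfloor2\rho(u,v)\rfloor$. If $s\ge T$, then $\tau(u,v)\le2\rho(u,v)$. Otherwise, Markov's inequality shows that $u$ and $v$ are adjacent in $H_s$. Writing $C_h$ for $C_{s,h}$, we get
$$C_h(u)\subseteq C_{h+1}(v)\subseteq C_{h+2}(u).$$
Since $\gamma^R=m$, some $h\in\{0,2,\dots,2R-2\}$ satisfies $|C_{h+2}(u)|\le\gamma|C_h(u)|$.

Fewer than half of the nodes of $C_h(u)$ are late for $(u,h)$. Fewer than $|C_{h+1}(v)|/(2\gamma)\le|C_h(u)|/2$ of them are late for $(v,h+1)$. So some $w\in C_h(u)$ is late for neither, and
$$d(u,v)\le d(u,w)+d(w,v)\le2Ls\le4L\rho(u,v).\qquad\square$$

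Applying (3) and Theorem 2 with $\varepsilon/2$ each gives a comparison at all scales at once.

**Corollary 1.** *For every set $U$ of $m\ge2$ nodes and every $0<\varepsilon<1$, there is a set $W\subseteq U$, depending on the snapshot, with $\mathbb E|W|\le\varepsilon m$ and*
$$\frac{\varepsilon}{128\log m}\le\frac{\tau(u,v)}{\rho(u,v)}\le O\big(\sqrt{\log m}+\log(1/\varepsilon)\big)\quad\text{for all distinct }u,v\in U\setminus W.$$

The bounds do not depend on the size of the surrounding network, its degrees, its probabilities or the horizon.

## 4. Mean distance based placement

### 4.1. Preparations

**Proposition 3.** *Given numbers $r_u\ge0$ and $K>0$, there are a set $U\subseteq V$ and a map $f:V\to U$ with the following properties.*

1. *Distinct $u,v\in U$ satisfy $\rho(u,v)>K\max(r_u,r_v)$.*
2. *Every $u$ satisfies $\rho(u,f(u))\le Kr_u$ and $r_{f(u)}\le r_u$.*

**Proof.** Scan the nodes by nondecreasing $r_u$. If a node $v$ already in $U$ has $\rho(u,v)\le Kr_u$, set $f(u)=v$. Otherwise add $u$ to $U$ and set $f(u)=u$. □

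The next proposition transfers collisions between independent cascades to a single snapshot.

**Proposition 4.** *Let $u_1,\dots,u_b$ be distinct nodes and $h_1\le\dots\le h_b$ positive integers. Call $u_i$ crowded in $\omega$ if $d_\omega(u_i,u_j)\le h_i+h_j$ for some $j<i$. One can couple a snapshot $\omega$ with mutually independent sets $N_1,\dots,N_b$, where $N_i$ has the law of $B(\{u_i\},h_i)$, so that the sets of the uncrowded nodes are pairwise disjoint.*

**Proof.** See Section 6.2. □

We also need a birthday estimate.

**Proposition 5.** *Let $|Y|=b\le k=|S|$ and $t=\lceil144\sqrt{k/b}\,\rceil$. Each $u\in Y$ makes $t$ draws, and all draws are independent. A draw of $u$ equals $x\in S$ with probability $q_u(x)$ and is void with the remaining probability. Suppose that $q_u(x)\le b/(24k)$ and $\sum_xq_u(x)\ge1/2$. Then, with probability greater than $1/2$, every $Y'\subseteq Y$ with $|Y'|\ge b/2$ contains two nodes that draw the same element of $S$.*

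**Proof.** See Section 6.3. □

### 4.2. Comparison with the DTM optimum

Write
$$\Gamma(k,b)=\frac kb+\sqrt{\frac kb}\,\log 2b.$$

**Theorem 3.** *Let $1\le b\le k$. Every set $S$ of $k$ nodes is contained in a set $S'$ of at most $k+b-1$ nodes such that*
$$\rho(u,S')\le O(\Gamma(k,b))\;\mathbb E\tau(u,S)\quad\text{for every }u\in V.$$
*In particular, $D^{\rm st}_{k+b-1}\le O(\Gamma(k,b))\,D_k$ for every prior.*

**Proof.** Let $t=\lceil144\sqrt{k/b}\,\rceil$ and $K=\max\{48k/b,\ 2048\,t\log b\}=O(\Gamma(k,b))$. Apply Proposition 3 with $r_u=\mathbb E\tau(u,S)$, and take $S'=U$. The nodes of $S$ have $r_u=0$, so they belong to $U$. It remains to show that $|U\setminus S|<b$. Suppose instead that $Y\subseteq U\setminus S$ has $b$ nodes.

*Each node of $Y$ spreads its detections over many sensors.* Let $u\in Y$ and $s_u=\lfloor2r_u\rfloor\ge2$. For $x\in S$ we have $Kr_u<\rho(u,x)\le T$, so $s_u<T$. Markov's inequality then gives $\mathbb P(d(u,S)\le s_u)\ge1/2$.

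Define the *draw* of $u$ in a snapshot to be its nearest sensor, with ties broken by a fixed order, if $d(u,S)\le s_u$. Otherwise the draw is void. Its law $q_u$ has mass at least $1/2$ on $S$. By Proposition 1,
$$q_u(x)\le\frac{s_u}{\rho(u,x)}<\frac2K\le\frac b{24k}.$$

*Many nodes of $Y$ are crowded.* Order $Y$ by nondecreasing $h_u=ts_u$, and apply Proposition 4. By (1), $N_u$ has the law of an iterated ball in $t$ independent snapshots. This iterated ball contains the ball of radius $s_u$ around $u$ in each of them. We may therefore extend the coupling, independently for different $u$, so that $N_u$ contains the nonvoid outcomes of $t$ independent draws from $q_u$.

Two uncrowded nodes never draw the same sensor. By Proposition 5, with probability greater than $1/2$, more than $b/2$ nodes are crowded.

*Crowded nodes give lucky pairs.* Give each crowded node $u$ an earlier node at distance at most $2h_u$ as its parent. This defines a rooted forest on $Y$.

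A rooted forest with $e$ edges contains at least $e/2$ disjoint pairs, each consisting of two siblings or of a parent and its child. To see this, pair a deepest non-root node with a sibling if it has one, and with its parent otherwise. Deleting the pair removes at most two edges, and we repeat.

Every such pair $\{u,v\}$ satisfies
$$d(u,v)\le4\max(h_u,h_v)\le8t\max(r_u,r_v)<\frac{8t}K\,\rho(u,v).$$
So Theorem 1, applied to $Y$, gives
$$\frac b8<\mathbb E\nu_{K/(8t)}\le\frac{256\,t\,b\log b}{K}\le\frac b8,$$
a contradiction. □

### 4.3. Comparison with the clairvoyant optimum

**Theorem 4.** *For $1\le b\le k$ and every prior,*
$$D^{\rm st}_{k+b-1}\le O\Big(\frac kb\log 2k\Big)D_k^{\rm cl}.$$

**Proof.** Let $S_\omega$ be an optimal set for snapshot $\omega$, and put $r_u=\mathbb E\tau_\omega(u,S_\omega)$. Then $\sum_u\pi(u)r_u=D_k^{\rm cl}$. Apply Proposition 3 with $K_1=1025\log4k$.

We first show that $|U|<4k$. Otherwise, fix $4k$ nodes of $U$. Call such a node $u$ *served* if $\tau_\omega(u,S_\omega)\le2r_u$. By Markov's inequality, at least $2k$ nodes are served in expectation. Since $2r_u\le K_1r_u<T$, a served node has $d_\omega(u,S_\omega)\le2r_u$.

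Group the served nodes by their nearest sensor, and pair them within the groups. At most $k$ stay unpaired, so the expected number of pairs is at least $k/2$. Each pair has $d_\omega(u,v)\le4\max(r_u,r_v)<4\rho(u,v)/K_1$. Theorem 1 gives $k/2\le512\,k\log(4k)/K_1$, which is false.

Next move the prior to $U$ by setting $\pi'(v)=\sum_{u:f(u)=v}\pi(u)$. Since $r_{f(u)}\le r_u$, the quantity
$$F(\omega)=\sum_{v\in U}\pi'(v)\,\tau_\omega(v,S_\omega)$$
has expectation at most $D_k^{\rm cl}$. Apply (3) to $U$ with $K_2=1024(k/b)\log4k$, so that $\mathbb E|W|\le b/4$. By Markov's inequality, some snapshot satisfies both $|W|\le b-1$ and $F\le2D_k^{\rm cl}$. Fix this snapshot.

For each $x\in S_\omega$, let $x^*$ be a $\tau_\omega$-nearest node of $U\setminus W$. Put $S'=W\cup\{x^*:x\in S_\omega\}$, or $S'=W$ if $U=W$. Then $|S'|\le k+b-1$. If $v\in U\setminus W$ has nearest sensor $x$, then (3) gives
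$$\rho(v,x^*)\le K_2\,\tau_\omega(v,x^*)\le2K_2\,\tau_\omega(v,x).$$
Consequently,
$$\sum_u\pi(u)\rho(u,S')\le\sum_u\pi(u)\rho(u,f(u))+2K_2F\le(K_1+4K_2)D_k^{\rm cl}.\qquad\square$$

### 4.4. The algorithm

These theorems justify the following replacement for the quickest-path heuristic.

**Algorithm 1.** Mean-Distance$(k,b,\delta)$

1. Draw $\Theta(\log(n/\delta))$ independent snapshots.
2. Let $\hat\rho$ be the average of their metrics $\tau_\omega$.
3. Run a constant-factor metric median algorithm, such as [5], on $\hat\rho$ with demands $\pi$ and budget $k+b-1$.
4. Output its centers $S$.

**Corollary 2.** *For $1\le b\le k$, Algorithm 1 runs in polynomial time. With probability at least $1-\delta$, its output satisfies both $D(S)\le O(\Gamma(k,b))D_k$ and $D(S)\le O((k/b)\log2k)D_k^{\rm cl}$.*

**Proof.** Markov's inequality and Proposition 1 give $\mathbb P(\tau(u,v)>2i\rho(u,v))\le2^{-i}$ for all integers $i\ge0$. By Bernstein's inequality and a union bound, $\rho/2\le\hat\rho\le2\rho$ on all pairs with probability at least $1-\delta$. In that case
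$$D(S)\le\sum_u\pi(u)\rho(u,S)=O(D^{\rm st}_{k+b-1}),$$
and Theorems 3 and 4 apply. □

## 5. Worst-case networks

In each construction below, $T$ is taken sufficiently large. A path of $i$ edges with infection probability $p$ has length at most $t$ with probability at most $(tp)^i/i!$.

On the complete graph with $m$ nodes, summing over paths gives $\mathbb P(d(u,v)\le t)\le(e^{tpm}-1)/m$. Taking $t=\ln(1+m/2)/(pm)$ yields
$$\rho(u,v)\ge\frac{\ln(1+m/2)}{2pm}.\tag{4}$$

### 5.1. The two distortion factors

**Theorem 5.** *Let $m\ge256$ and $0<\varepsilon\le1/64$. Each of the following statements holds on some network with $m$ nodes, for every snapshot-dependent set $W$ with $\mathbb E|W|\le\varepsilon m$.*

1. *If $\tau\ge\rho/K$ always holds outside $W$, then $K=\Omega(\varepsilon^{-1}\log m)$.*
2. *If $\tau\le K\rho$ always holds outside $W$, then $K=\Omega(\sqrt{\log m}+\log(1/\varepsilon))$.*

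**Proof.** In each construction we find disjoint extreme pairs whose expected number exceeds $\varepsilon m$. With positive probability, one of them avoids $W$.

For part 1, take the complete graph with $p=16\varepsilon/m$. The expected number of edges of delay $1$ that touch no other such edge is at least $\binom m2p(1-2mp)\ge2\varepsilon m$. By (4), $K\ge\ln(1+m/2)/(32\varepsilon)$.

For part 2, set $ip=1/2$, so that adjacent nodes have $\rho\le2$. Call an edge *slow* if its delay exceeds $L$, which has probability $2^{-L}$.

First take $\lfloor m/2\rfloor$ disjoint edges and $L=\lfloor\log(1/(4\varepsilon))\rfloor$. More than $\varepsilon m$ edges are slow in expectation, so $K\ge L/2$.

Next let $L\ge2$ be the largest integer with $2^{L(L+2)}\le m$. By the theorem of Erdős and Sachs [9], for $q\ge4$ and $g\ge3$ there is a $q$-regular graph of girth at least $g$ with at most $q^g$ nodes. Take $q=2^L$ and $g=L+2$. Fill at least half of the $m$ nodes with disjoint copies of this graph, and leave the rest isolated.

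The endpoints of a slow edge have $d>L$, because every other path between them has more than $L$ edges. The expected number of slow edges that touch no other slow edge is at least
$$\frac{mq}4\cdot\frac1q\Big(1-\frac1q\Big)^{2(q-1)}\ge\frac m{4e^2}>\varepsilon m.$$
Hence $K\ge L/2=\Omega(\sqrt{\log m})$. The better of the two constructions proves part 2. □

### 5.2. The two prices of static placement

**Theorem 6.** *For all $1\le b\le k$, there is an instance with $D^{\rm st}_{k+b-1}\ge\Omega(\Gamma(k,b))D_k>0$. There is also an instance with $D^{\rm st}_{k+b-1}\ge\Omega((k/b)\log2k)D^{\rm cl}_k>0$.*

**Proof.** For the first claim we use networks on $S_0\cup Y$, with $|S_0|=k$ and $|Y|=2b$, such that
$$\mathbb E\tau(u,S_0)\le2,\qquad\rho(u,v)\ge\Delta\qquad\text{for all }u\in Y,\ v\ne u.\tag{5}$$
Before normalizing the prior, give weight $1$ to each node of $Y$ and weight $4bT$ to each node of $S_0$. The DTM cost of $S_0$ is at most $4b$. A set of $k+b-1$ nodes misses a node of $S_0$ or more than $b$ nodes of $Y$, so its static cost is at least $b\Delta$. The ratio is thus at least $\Delta/4$.

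*Stars.* Suppose $b\le k/2$, and put $g=\lfloor k/(2b)\rfloor$. Give each node of $Y$ its own $g$ leaves in $S_0$, with $ip=1/g$, and leave the other nodes isolated. Then (5) holds with $\Delta=g/2=\Omega(k/b)$.

*Complete bipartite graph.* Join $Y$ completely to $S_0$ with $ip=1/k$. Put $\theta=\ln2b$ and $t=\theta\sqrt{k/(2b)}$. Two nodes of $Y$ are joined by at most $k^j(2b)^{j-1}$ paths of $2j$ edges. A node of $Y$ and a node of $S_0$ are joined by at most $(2bk)^j$ paths of $2j+1$ edges. In these two cases, $\mathbb P(d\le t)$ is at most
$$\frac{\cosh\theta-1}{2b}\le\frac12\qquad\text{and}\qquad\frac{\sinh\theta}{\sqrt{2bk}}\le\frac1{\sqrt2},$$
respectively. So (5) holds with $\Delta=t/4=\Omega(\sqrt{k/b}\log2b)$.

The better of these networks proves the first claim. When $b>k/2$, the bipartite network alone suffices, and it also proves the second claim because $D_k^{\rm cl}\le D_k$.

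For the second claim with $b\le k/2$, take the complete graph on $m=k+2b$ nodes, with $p=1/m^2$ and the uniform prior. By (4),
$$D^{\rm st}_{k+b-1}\ge\frac b2\ln(1+m/2).$$
Choose $2b$ disjoint groups of $\lfloor m/(4b)\rfloor\ge m/(8b)$ nodes each. Let $Z$ consist of the remaining nodes, so that $|Z|\ge m/2$. Each group has $N\ge m^2/(16b)$ edges to $Z$, and their least delay has mean at most $1+1/(pN)\le17b$.

In each group, omit the endpoint of an edge of least delay to $Z$, and put sensors on the other $k$ nodes. This gives $D_k^{\rm cl}\le34b^2/m$, and the ratio is $\Omega((k/b)\log2k)$. □

**Remark 1.** The loss affects the selected sensors as well as the static estimate. Take a network satisfying (5) with $\Delta\ge2$. Attach $b$ new leaves of weight $1$ to a node of $S_0$, each at mean distance $\Delta/2$ from it, and let $k'=k+b$. A static optimum with $k'+b-1$ sensors contains $S_0$ and spends the rest of its budget on $Y$. Its DTM cost is therefore at least $b\Delta/2$. The $k'$ sensors on $S_0$ and the new leaves have DTM cost at most $4b$.

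**Remark 2.** Undirectedness is necessary. Orient the bipartite network from $Y$ to $S_0$, and let $Y$ be arbitrarily large. Then (5) holds with $\Delta=k/2$, so the ratio remains $\Omega(k)$ with as many as $|Y|/2$ extra sensors.

## 6. Some detailed proofs

### 6.1. Proof of Proposition 2 in Section 3.1

Put $g_t(A,A')=\mathbb P(d(A,A')\le t)$, so that $g_0$ is the indicator that $A$ and $A'$ intersect. It suffices to prove, for integers $s,t\ge0$, that
$$\mathbb E\,g_t\big(B_\omega(A,s),B_\omega(A',s)\big)\le g_{t+2s}(A,A').\tag{6}$$
The proposition then follows by applying (6) to $\omega_L,\dots,\omega_1$ in turn.

Condition on the two balls being $N$ and $N'$. We show that $d_\omega(A,A')\le t+2s$ with conditional probability at least $g_t(N,N')$. This is clear if the balls intersect, so assume that they are disjoint.

Call an edge *inner* if both ends lie in $N$ or both lie in $N'$, and condition also on the inner delays. For $x\in N$, let $a(x)\le s$ be its distance from $A$ along inner edges. Define $a(x)$ for $x\in N'$ in the same way, using $A'$. For every other edge $e$, let $h(e)$ be the maximum of $s-a(x)$ over its endpoints $x\in N\cup N'$. Put $h(e)=0$ if it has no such endpoint.

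Given the inner delays, the balls equal $N$ and $N'$ exactly when $c(e)>h(e)$ for every non-inner edge. By memorylessness, the variables $c'(e)=c(e)-h(e)$ are conditionally independent and have the original geometric laws.

A shortest path from $N$ to $N'$ meets $N\cup N'$ only at its ends, so it uses no inner edge. Hence, with conditional probability $g_t(N,N')$, there is such a path of $c'$-length at most $t$, say from $x\in N$ to $y\in N'$. The sum of $h$ along it is at most $(s-a(x))+(s-a(y))$. Extending it to $A$ and $A'$ along inner edges gives a path of $c$-length at most $t+2s$. □

### 6.2. Proof of Proposition 4 in Section 4.1

Let $\omega$ be defined by the tapes of Section 2.1. We run cascades from $u_1,\dots,u_b$ in this order. Cascade $i$ lasts $h_i$ steps and ends with infected set $N_i$. While it runs, it *claims* nodes as follows.

If $u_i$ is already claimed, the cascade is *stopped* at once. Otherwise it claims $u_i$. In each step it reads the next unread cell of every edge leaving its infected set. If this infects a node claimed by an earlier cascade, it is stopped. If not, it claims the newly infected nodes. A stopped cascade claims nothing more and completes its remaining steps with private coins.

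Every trial is fresh, so the sets $N_i$ are independent and have the required laws. A cascade that is never stopped claims all of $N_i$, and no node is claimed twice. It remains to show that a stopped cascade starts from a crowded node.

Write $t_i(x)$ for the step at which cascade $i$ claims $x$. The tape of an edge is read only by cascades that claim one of its endpoints. So if cascade $i$ claims $y$ through an edge $\{x,y\}$, it is the only reader of that tape, and the delay is at most $t_i(y)-t_i(x)$. By induction, $d_\omega(u_i,y)\le t_i(y)$ for every node $y$ that it claims.

If $u_i$ was claimed by cascade $j<i$, this already gives $d_\omega(u_i,u_j)\le h_j$. Otherwise cascade $i$ is stopped at some step $t\le h_i$ by a success on an edge $e=\{x,y\}$. Here $x$ is claimed by $i$, and $y$ by some $j<i$. Cascade $j$ read at most $h_j-t_j(y)$ cells of this tape, cascade $i$ read $t-t_i(x)$ cells, and no other cascade read it. Therefore
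$$d_\omega(u_i,u_j)\le t_i(x)+c(e)+t_j(y)\le t+h_j\le h_i+h_j.\qquad\square$$

### 6.3. Proof of Proposition 5 in Section 4.1

Fix $Y'$ with $|Y'|\ge b/2$, and put $Q(x)=\sum_{u\in Y'}q_u(x)$. Then $\sum_xQ(x)\ge b/4$. Call $x$ *heavy* if $Q(x)\ge b/(8k)$. The heavy elements carry total mass at least $b/8$.

Let $x$ be heavy and put $z_x=tQ(x)/3$. Each $q_u(x)$ is at most $Q(x)/3$, so $Y'$ splits into two parts that each contribute at least $Q(x)/3$. Independently, each part draws $x$ with probability at least $1-e^{-z_x}$. Let $\mathcal E_x$ be the event that at most one node of $Y'$ draws $x$. Then
$$\mathbb P(\mathcal E_x)\le1-(1-e^{-z_x})^2\le(1+z_x)e^{-z_x}=e^{-\psi(z_x)},\qquad\psi(z)=z-\ln(1+z).$$

We use three facts from [13]. Multinomial counts are negatively associated. Independent unions of negatively associated families are negatively associated. For such a family, decreasing events that depend on disjoint groups of variables have joint probability at most the product of their probabilities. These facts apply to the number of times each $u$ draws each $x$, and hence to the events $\mathcal E_x$.

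The function $\psi$ is convex and increasing, with $\psi(0)=0$ and $\psi(z)\ge z^2/(2+2z)$. Set $z_x=0$ for elements that are not heavy. The average of $z_x$ over $S$ is at least $tb/(24k)\ge6\sqrt{b/k}$. By Jensen's inequality and $b\le k$,
$$\sum_{x\in S}\psi(z_x)\ge k\,\psi\big(6\sqrt{b/k}\big)\ge\frac{36b}{14}>2.5\,b.$$
So the probability that no two nodes of $Y'$ share a draw is at most $e^{-2.5b}$. There are at most $2^b$ choices of $Y'$, and $2^be^{-2.5b}<1/2$. □

## 7. Conclusions and further works

In an undirected DSI network, a snapshot agrees with the mean distance up to logarithmic factors once a small expected fraction of the nodes is removed. This makes static placement provably effective with extra sensors, and we determined its worst-case price up to constants for every budget from $k$ to $2k-1$.

Several questions remain. Our lower bounds concern the mean distance, and they do not limit algorithms that use more information about the network. The two factors in Corollary 1 are attained on different networks, so another deterministic metric might have a smaller total distortion. We also do not know which delay laws, other than geometric ones, satisfy Theorem 1. Finally, we have neither optimized the constants nor evaluated Algorithm 1 experimentally.
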